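# Trading Size for Error in the Selection of Threshold Rules

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rules for entity resolution typically compare similarity scores with thresholds. We study the Pareto front of size and error for such rules. We assume that the candidates are all instances of a fixed set of rule templates and that each derived fact determines its scores. If every template has at most three thresholds, we approximate the entire front within constant factors in both objectives. With $t\ge 4$ thresholds this is impossible in general, unless P = NP, and we quantify the obstruction. An algorithm that may use $O(k^{1+\varepsilon})$ rules must lose a factor of $\Omega(\varepsilon^{1-\lfloor t/2\rfloor})$ in error against the best $k$ rules. We give a polynomial-time algorithm that matches this bound, up to a factor depending only on the templates, whenever at most four scores per template are bounded from one side only. In particular, for fitting a union of $k$ axis-parallel boxes to labeled points in fixed dimension $d\ge2$, the optimal error ratio with $O(k^{1+\varepsilon})$ boxes is $\Theta(\varepsilon^{1-d})$, unless P = NP.

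---

Suppose that we wish to decide which author records in a bibliography refer to the same person. One rule may declare a match if the names agree and the two publications share at least three coauthors. Another may require the affiliations to have Jaccard similarity at least 0.5. The shape of each rule comes from knowledge of the domain, while the numbers must be fitted to labeled data. The fitted rules should make few errors, and there should be few enough of them for a person to inspect.

Kolaitis, Popa, and Qian (2019) used such an example to motivate the *rule selection* problem. They argued that size and error should remain separate objectives, proved that membership in the Pareto front is DP-complete, and proposed the approximation of this front as a next step. For arbitrary candidate rules, their results show that even the error alone is very hard to approximate.

Threshold rules, however, have structure that arbitrary candidates lack: tightening a threshold yields another legitimate rule. A large rule can therefore be replaced by several smaller ones, at no cost in false positives. This suggests that an algorithm could buy accuracy with extra rules. We determine the rate of this exchange.

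**Summary of Results.** Consider a template with $t_1$ scores bounded from one side and $t_2$ scores bounded from both sides, so that it has $t=t_1+2t_2$ thresholds. Table 1 compares what can be computed in polynomial time with the best set of $k$ rules. The results hold both when all errors are counted and when false negatives are forbidden.

| Template | Rules used | Error ratio achieved | Lower bound, unless P = NP |
|---|---|---|---|
| $t\le3$ | $O(k)$ | $O(1)$ | |
| $t\ge4$, $t_1\le4$ | $O_\varepsilon(k^{1+\varepsilon})$ | $O(\varepsilon^{1-\lfloor t/2\rfloor})$ | $\Omega(\varepsilon^{1-\lfloor t/2\rfloor})$ |
| $t_1\ge5$ | $O_\varepsilon(k^{1+\varepsilon})$ | $O(\varepsilon^{3-t_1-t_2})$ | $\Omega(\varepsilon^{1-\lfloor t/2\rfloor})$ |
| $t\ge4$ | $k\cdot\mathrm{polylog}\,k$ | $\mathrm{polylog}\,k$ | no constant ratio |

*Table 1: Summary of results. All threshold values are allowed, and each fact determines its scores. The lower bounds are for templates that read their scores from the database.*

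The bounds in the last two rows do not match, and we leave these gaps open.

## 1 Related Work

For $m$ arbitrary candidates, minimizing false positives subject to having no false negatives is the Red-Blue Set Cover problem (Kolaitis, Popa, and Qian 2019). Chlamtáč, Makarychev, and Vakilian (2023) approximate it within $\tilde O(m^{1/3})$, and show that an exponent below $1/4$ would refute the hypergraph Dense-versus-Random conjecture. We do not improve these bounds. Our ratios are independent of the number of candidates and of the size of the data, because our candidates are closed under changes of thresholds.

The fitting of threshold rules was studied by Chaudhuri et al. (2007) and Wang et al. (2011). With one-sided thresholds and no limit on size, it is monotone classification, which is solvable exactly by network flow (Tao and Wang 2021). At the opposite extreme, minimizing size at zero error is the Boxes Class Cover problem (Bereg et al. 2012), which is APX-hard in the plane (see also Cardinal, Dallant, and Iacono 2021). Finding the best union of $k$ boxes is W[1]-hard (arXiv:2612.32875). Chan and Hu (2015) give an approximation scheme for Red-Blue Set Cover with unit squares. The hardness results just cited say nothing about algorithms that may exceed the size budget by a polynomial factor. We know of no earlier lower bound for boxes of fixed dimension in that regime.

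Our proofs build on several known ideas.

- Grid cells of equal volume and many different shapes underlie Chazelle's (1990) lower bounds for range searching. Pach and Tardos (2013) select such cells by a condition on their last digits.
- Biased long codes and dummy vertices are used for hypergraph vertex cover by Dinur et al. (2005) and Sachdeva and Saket (2011).
- Lemma 1 is a dense model statement in the sense of Green and Tao (2008) and Conlon, Fox, and Zhao (2015). We prove it by weak regularity (Frieze and Kannan 1999) for cylinder intersections (Babai, Nisan, and Szegedy 1992).
- Lemma 2 is a form of an inequality of Talagrand (1995).
- The algorithm uses range trees of large degree (Bentley and Maurer 1980) and the sparsity of dominance in three dimensions (Schnyder 1989; Afshani 2008).

## 2 Basic Concepts and Algorithmic Problems

**Rules and errors.** A *data example* is a pair $(I,J)$ consisting of a premise instance $I$ and a set $J$ of ground-truth facts. A fact is *positive* if it belongs to $J$, and *negative* otherwise. The *false positives* of a set of rules are the negative facts that it derives from $I$. Its *false negatives* are the positive facts that it fails to derive.

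**Templates.** A *template* is a Horn rule
$$\psi(\mathbf x,\mathbf y)\ \wedge\ \bigwedge_{i\le t_1} s_i\ge\theta_i\ \wedge \bigwedge_{t_1<i\le t_1+t_2}\theta_i\le s_i\le\theta_i'\ \ \rightarrow\ \ P(\mathbf x).$$
Here $\psi$ is a fixed conjunction of atoms, the *scores* $s_i$ are polynomial-time computable numerical functions of $\mathbf x,\mathbf y$, and the $t=t_1+2t_2$ *thresholds* are parameters. The first $t_1$ scores are *one-sided*, and the others are *two-sided*. We make two assumptions throughout.

- **(A1)** Satisfying assignments of $\psi$ in $I$ that produce the same fact have the same scores. This holds, for example, if $\mathbf x$ contains keys of the records being compared.
- **(A2)** Every choice of thresholds gives a candidate rule.

Only threshold values that occur as scores matter. Hence a fixed template has polynomially many candidates, and we obtain a special case of rule selection with bounded premises and bounded arity. We write $n$ for the number of facts that are positive or derivable by some candidate.

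The *free template* of type $(t_1,t_2)$ has $\psi=\mathit{Cand}(x,s_1,\dots,s_{t_1+t_2})$ and conclusion $\mathit{Match}(x)$. Its scores are simply read from the database.

**Size.** The *size* of a set of rules is its cardinality. For fixed templates, counting premise atoms instead changes sizes by a constant factor only.

**Two notions of error.** In the FP+FN version, every set of candidates is feasible, and its error is the number of false positives plus the number of false negatives. In the FP version, a set is feasible if it has no false negatives, and its error is the number of false positives. The *Pareto front* consists of the coordinatewise minimal pairs (error, size) of feasible sets.

**Definition 1** [$(\alpha,\beta)$-Approximate Pareto Front].
*Input:* A data example $(I,J)$.
*Goal:* Find a list of feasible sets such that, for every pair $(e,k)$ on the Pareto front, some listed set has error at most $\alpha e$ and size at most $\beta k$.

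The factors $\alpha$ and $\beta$ may depend on $k$.

## 3 The Complexity of Error Minimization with Extra Rules

**Theorem 1.** *Fix a free template with $t\ge4$ thresholds, and let $d=\lfloor t/2\rfloor$. There are constants $c_d,\varepsilon_d>0$ such that, for all fixed $0<\varepsilon\le\varepsilon_d$ and $C\ge1$, the following problem is NP-hard. Given a data example satisfying (A1) and positive integers $e$ and $k\le n$, distinguish between these two cases.*

- *Some set of at most $k$ rules has no false negatives and at most $e$ false positives.*
- *Every set of at most $Ckn^{\varepsilon}$ rules makes more than $c_d\,\varepsilon^{1-d}e$ errors in total.*

The reduction places facts on a $d$-dimensional grid. Each grid point lies in $\Theta(\varepsilon^{1-d})$ designated cells of different shapes, and each cell carries a pseudorandom tag. The difficulty is that a solution may use arbitrary boxes, and many more of them than intended. We show that such a solution still reacts to the different tags of a point independently of one another.

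### Preliminary lemmas

Write $[B]=\{0,\dots,B-1\}$. A function on $[B]^d$ is *split* if it is a product of $[0,1]$-valued functions, each of which ignores at least one of the $d$ arguments. Expectations over $[B]^d$ are uniform.

**Lemma 1.** *Let $\nu$ be a distribution with full support on a finite set $\mathcal T$, and let $0<\eta<1$. There are an integer $B$ and a map $\varphi:[B]^d\to\mathcal T$ such that, for every $S\in\mathcal T$, the function $r_S=\mathbf 1[\varphi=S]/\nu(S)$ has the following properties.*

1. *$\mathbb E\,r_S\le2$.*
2. *For every $h:[B]^d\to[0,1]$, there is $\tilde h:[B]^d\to[0,1]$ such that $|\mathbb E[(h\,r_S-\tilde h)\,w]|\le\eta$ for all split $w$.*

*Proof.* A *cylinder intersection* is a set $Y=Y_1\cap\dots\cap Y_d$, where membership in $Y_i$ ignores the $i$-th argument. A split function is an average of indicators of cylinder intersections, as one sees by taking independent random level sets of its factors. Hence it suffices to treat $w=\mathbf 1_Y$.

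Let $M=1/\min_S\nu(S)$, let $P=2^{d\lceil4M^2/\eta^2\rceil}$, and let $\zeta=\eta/(2P)$. Draw the values of $\varphi$ independently from $\nu$. For fixed $S$ and $Y$, Hoeffding's inequality shows that
$$|\mathbb E[(r_S-1)\mathbf 1_Y]|\le\zeta \tag{1}$$
fails with probability at most $2\exp(-2\zeta^2B^d/M^2)$. There are at most $2^{dB^{d-1}}$ cylinder intersections. So, for large $B$, some $\varphi$ satisfies (1) for all $S$ and $Y$. Taking $Y=[B]^d$ gives the first property.

For the second, put $g=h\,r_S$, so that $0\le g\le M$. For a partition $\mathcal P$ of $[B]^d$, let $g_{\mathcal P}$ be obtained by averaging $g$ over each part. Start with the trivial partition. While some $Y$ has $|\mathbb E[(g-g_{\mathcal P})\mathbf 1_Y]|>\eta/2$, refine $\mathcal P$ by $Y_1,\dots,Y_d$. By Cauchy–Schwarz and orthogonality, each refinement increases $\mathbb E\,g_{\mathcal P}^2\le M^2$ by more than $\eta^2/4$. The process therefore ends with at most $P$ parts, each of which is a cylinder intersection.

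Let $\tilde h=\min(1,g_{\mathcal P})$. Since $g\le r_S$, inequality (1) shows that each part contributes at most $\zeta$ to $\mathbb E|g_{\mathcal P}-\tilde h|$. The total error is at most $\eta/2+P\zeta=\eta$. ∎

Let $\mu_p$ be the distribution on subsets of $[R]$ that includes each element independently with probability $p$.

**Lemma 2.** *Let $0<p<1$, and let $\mathcal F$ be a nonempty family of subsets of $[R]$. Put $\mathrm{dist}(T,\mathcal F)=\min_{S\in\mathcal F}|T\setminus S|$. Then*
$$\mathbb E_{T\sim\mu_{p/2}}\,2^{\mathrm{dist}(T,\mathcal F)}\le1/\mu_p(\mathcal F).$$

*Proof.* We may assume that $\mathcal F$ is closed under subsets, and we use induction on $R$. The case $R=0$ is trivial.

Let $\mathcal F_0$ consist of the members that omit the last element. Let $\mathcal F_1\subseteq\mathcal F_0$ consist of the other members, with that element deleted. Write $a$ and $ra$ for their measures on the smaller ground set, where $0\le r\le1$. If $T$ omits the last element, we use $\mathcal F_0$. Otherwise, we use either $\mathcal F_1$, or $\mathcal F_0$ at one extra unit of distance. By induction, and since $\min(1/r,2)\le1+2(1-r)$, the expectation is at most
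$$\frac{1-\frac p2+\frac p2\min(1/r,2)}{a}\le\frac{1+p(1-r)}{a}\le\frac1{a(1-p(1-r))}=\frac1{\mu_p(\mathcal F)}.\qquad∎$$

We reduce from Label Cover (Arora et al. 1998; Raz 1998; see Feige 1998 for regularity). An instance is a biregular bipartite graph $(U,V,E)$ with a map $\pi_{uv}:[R]\to[R]$ for each edge. A labeling $\sigma$ satisfies the edge $uv$ if $\pi_{uv}(\sigma(u))=\sigma(v)$. For every $\delta>0$, there is an $R$ for which it is NP-hard to distinguish *Yes-instances*, in which some labeling satisfies all edges, from *No-instances*, in which every labeling satisfies at most a $\delta$ fraction of the edges.

### Proof of Theorem 1

**Parameters.** Let $D=d+3$. Let $m$ be the largest even integer such that $\Lambda=2dDm$ satisfies $d\Lambda+3\le1/(2\varepsilon)$. If $\varepsilon_d$ is small enough, then $m\ge16$ and $m=\Omega_d(1/\varepsilon)$. Put
$$K=m^{d-1},\qquad p=4/K,\qquad\delta=1/(10K^2),$$
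and take the corresponding $R$.

A *tag* is a subset of $[R]$. Let $\nu$ be the distribution that draws a tag from $\mu_p$ with probability $1/K$, and returns $\emptyset$ otherwise. Put
$$M=1/\min_S\nu(S),\qquad\gamma=\tfrac14(2M)^{-2K},\qquad\eta=\gamma/(2KM^{2K}),\qquad c=(2\Lambda+2)^d,$$
and take $B$ and $\varphi$ from Lemma 1. None of these objects depends on the input.

Given a Label Cover instance, let $Q$ be the least multiple of $B|U||V|$ that is at least $\max(C^2,(c+1)/\gamma)$. On each side, replace every vertex by equally many copies so that the side has $Q$ vertices, and join all copies of adjacent vertices. This preserves the optimal fraction of satisfied edges. We may thus assume that both sides are identified with $[Q]$. The graph is regular and has at least $Q$ edges.

**The grid.** Let $X=[Q^\Lambda]^d$ and $N=|X|$. For $x\in X$, let $x_{i,1},\dots,x_{i,\Lambda}$ be the base-$Q$ digits of its $i$-th coordinate, with the most significant digit first. A *cell of depth* $a=(a_1,\dots,a_d)$ is obtained by fixing the first $a_i$ digits of the $i$-th coordinate, for each $i$. It is a box containing a $Q^{-|a|}$ fraction of $X$, where $|a|=\sum_ia_i$.

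A *left shape* is a vector $\ell$ with $\ell_2,\dots,\ell_d\in\{D,2D,\dots,mD\}$ and $|\ell|=\Lambda$. A *right shape* is a left shape with its first two entries exchanged. There are $K$ shapes of each kind, and all their entries are positive multiples of $D$. With $A=\Lambda/2+D$, every left shape satisfies
$$\ell_1>A\qquad\text{and}\qquad\ell_2+D<A, \tag{2}$$
and symmetrically for right shapes.

The *address* of $x$ is the pair $(u,v)=(x_{1,A},x_{2,A})$. For a shape $\ell$, the *key* of $x$ is
$$z^\ell=(x_{1,\ell_1}\bmod B,\ \dots,\ x_{d,\ell_d}\bmod B),$$
and the *$\ell$-tag* of $x$ is $\varphi(z^\ell)$. By (2), no key involves an address digit.

A tuple $\mathbf S=(S_\ell)$ of $2K$ tags is *accepting* for an edge $uv$ if, for every $b\in[R]$,
$$b\in\bigcup_{\ell\text{ left}}S_\ell\qquad\text{or}\qquad\pi_{uv}(b)\in\bigcup_{\ell\text{ right}}S_\ell .$$
A point is *marked* if its address is an edge and its tags are accepting for that edge.

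**The data example.** Place one negative fact at every point of $X$. Place $Q^2$ distinct positive facts at every marked point. Encode each of the $d$ coordinates either by a two-sided score, or by two one-sided scores that are negatives of each other. A leftover score is set to zero. A rule now derives exactly the facts in some box, and every box arises from a rule.

Let $k=Q^\Lambda$ and $e=\lfloor16N/K\rfloor$. The construction takes polynomial time, and $k\le n\le Q^{d\Lambda+3}$. Hence
$$Ckn^\varepsilon\le CQ^{\Lambda+1/2}\le Q^{\Lambda+1}.$$

**Yes-instances.** Let $\sigma$ satisfy all edges. By (2), a cell whose depth is a left shape $\ell$ determines both $u$ and the $\ell$-tag. Select the cell if that tag contains $\sigma(u)$. Do the same for right shapes, using $\sigma(v)$. Taking $b=\sigma(u)$ in the definition of acceptance shows that every marked point is covered.

A tag drawn from $\nu$ contains a given label with probability $p/K$. By the first property in Lemma 1, we select at most a $2p/K=8/K^2$ fraction of the cells of each shape. Summing over the $2K$ shapes, we use at most $16Q^\Lambda/K\le k$ rules and have at most $e$ false positives.

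**No-instances.** Consider at most $Q^{\Lambda+1}$ boxes that together have at most $N/100$ false positives. We show that they have at least $N$ false negatives. It follows that every set of at most $Ckn^\varepsilon$ rules makes more than $N/100\ge(K/1600)e$ errors. Since $K=\Omega_d(\varepsilon^{1-d})$, this proves the theorem.

*Step 1: From boxes to large cells.* An interval is a disjoint union of base-$Q$ prefix intervals, with at most $2Q$ of each depth. So a box is a disjoint union of at most $cQ^d$ cells. Discard all cells whose depth satisfies $|a|\ge\Lambda+D$. Over all boxes, the discarded cells contain at most
$$Q^{\Lambda+1}\cdot cQ^d\cdot Q^{-\Lambda-D}N=cN/Q^2 \tag{3}$$
points. Let $h$ be the indicator of the points that lie in none of the remaining cells. Then $\mathbb E\,h\ge0.99$.

Sort the remaining cells into classes according to their depths $a$.

- If $a\ge\ell$ coordinatewise for some shape $\ell$, put the cell in class $\ell$. In this case, $a_i<\ell_i+D$ for all $i$.
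- Otherwise, put the cell in class $\mathrm L$ if $a_2<A$, and in class $\mathrm R$ if $a_2\ge A$. In the latter case $a_1<A$, because $2A>\Lambda+D$.

Accordingly,
$$h=h_{\mathrm L}\,h_{\mathrm R}\prod_\ell h_\ell,$$
where each factor indicates the points that avoid all cells of its class.

Call a function *$\ell$-local* if it depends only on the digits $x_{i,j}$ with $j<\ell_i+D$. The function $h_\ell$ is $\ell$-local. We record two further facts.

(a) If $\ell'\ne\ell$, then an $\ell'$-local function ignores some entry of the key $z^\ell$. Indeed, the two shapes have the same sum, so $\ell'_i+D\le\ell_i$ for some $i$.

(b) For every $\ell$, both $h_{\mathrm L}$ and $h_{\mathrm R}$ are products of $\{0,1\}$-valued functions, each of which ignores some entry of $z^\ell$. Indeed, each cell in these classes has $a_i<\ell_i$ for some $i$.

*Step 2: Making the tags independent.* Fix a shape $\ell$ and a tag $S$. View each digit as a quotient and a residue modulo $B$. For each setting of all the data other than $z^\ell$ on which an $\ell$-local function depends, apply Lemma 1 to $h_\ell$ as a function of $z^\ell$. This gives an $\ell$-local function $\tilde h_{\ell,S}:X\to[0,1]$.

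We claim that, for every address $(u,v)$ and every tuple $\mathbf S$,
$$\Big|\,\mathbb E\Big[h\prod_\ell r_{S_\ell}(z^\ell)-h_{\mathrm L}h_{\mathrm R}\prod_\ell\tilde h_{\ell,S_\ell}\ \Big|\ u,v\Big]\Big|\le\gamma. \tag{4}$$
To see this, replace the factors $h_\ell\,r_{S_\ell}(z^\ell)$ by $\tilde h_{\ell,S_\ell}$ one at a time. At the step for $\ell$, condition on everything except $z^\ell$, which remains uniform on $[B]^d$. The factor of any other shape $\ell'$, whether replaced or not, is $\ell'$-local and takes values in $[0,M]$. By (a) and (b), the product of all the other factors is $M^{2K}$ times a split function of $z^\ell$. So each of the $2K$ steps changes the expectation by at most $M^{2K}\eta$, which proves (4).

Let $\mathcal A$ be any set of tuples. Multiply (4) by $\nu(\mathbf S)=\prod_\ell\nu(S_\ell)$ and sum over $\mathcal A$ to obtain
$$\Big|\,\mathbb E\Big[h\cdot\mathbf 1[\text{the tags of }x\text{ form a tuple in }\mathcal A]-\sum_{\mathbf S\in\mathcal A}\nu(\mathbf S)\,h_{\mathrm L}h_{\mathrm R}\prod_\ell\tilde h_{\ell,S_\ell}\ \Big|\ u,v\Big]\Big|\le\gamma. \tag{5}$$

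*Step 3: Extracting short lists of labels.* Define
$$G_{\mathrm L}=h_{\mathrm L}\prod_{\ell\text{ left}}\mathbb E_{S\sim\nu}\,\tilde h_{\ell,S},$$
and define $G_{\mathrm R}$ symmetrically. By (2), all the functions that occur in $G_{\mathrm L}$ ignore $v$, and all those in $G_{\mathrm R}$ ignore $u$. Applying (5) to the set of all tuples gives $\mathbb E[G_{\mathrm L}G_{\mathrm R}]\ge0.99-\gamma\ge0.98$. By Markov's inequality, each of $G_{\mathrm L}$ and $G_{\mathrm R}$ is below $0.9$ with probability at most $0.2$.

Fix $x$ with $G_{\mathrm L}(x)\ge0.9$. Then $h_{\mathrm L}(x)=1$, and
$$\frac1K\sum_{\ell\text{ left}}\mathbb E_{S\sim\mu_p}\big[1-\tilde h_{\ell,S}(x)\big]\le\sum_{\ell\text{ left}}\mathbb E_{S\sim\nu}\big[1-\tilde h_{\ell,S}(x)\big]\le-\ln0.9<\frac18 .$$
Let $\mathcal F_\ell=\{S:\tilde h_{\ell,S}(x)\ge1/2\}$. This family is nonempty for every left shape. Moreover, at least $K/2$ left shapes have $\mathbb E_{S\sim\mu_p}[1-\tilde h_{\ell,S}(x)]\le1/4$, and hence $\mu_p(\mathcal F_\ell)\ge1/2$.

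Take exactly $K/2$ such shapes, and assign each element of $[R]$ to one of them, uniformly and independently. The set $T_\ell$ assigned to $\ell$ has distribution $\mu_{p/2}$. By Lemma 2 and Jensen's inequality, $\mathbb E\,\mathrm{dist}(T_\ell,\mathcal F_\ell)\le1$. So, for some assignment, these distances sum to at most $K/2$. Consequently, we can choose a tag $S_\ell(x)\in\mathcal F_\ell$ for every left shape so that the list
$$W_{\mathrm L}(x)=[R]\setminus\bigcup_{\ell\text{ left}}S_\ell(x)$$
has at most $K/2$ elements. We make this choice in a way that ignores $v$. If $G_{\mathrm L}(x)<0.9$, let the list be empty. Define tags $S_\ell(x)$ for the right shapes, and a list $W_{\mathrm R}(x)$ that ignores $u$, in the same way.

*Step 4: Finding false negatives.* Now draw $x$ so that its address is a uniformly random edge and its other digits are uniform and independent. Since the graph is regular, the distributions of $G_{\mathrm L}$ and of $G_{\mathrm R}$ are unchanged. So both are at least $0.9$ with probability at least $0.6$.

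Once the other digits are fixed, $W_{\mathrm L}$ depends only on $u$, and $W_{\mathrm R}$ depends only on $v$. Label each vertex with a random member of its list, if it has one. Since this labeling satisfies at most a $\delta$ fraction of the edges, the probability that some $b\in W_{\mathrm L}(x)$ has $\pi_{uv}(b)\in W_{\mathrm R}(x)$ is at most $K^2\delta=0.1$.

Thus, with probability at least $1/2$, the tuple $\mathbf S(x)$ is defined and is accepting for $uv$. In that event, its term in the sum in (5) is at least $M^{-2K}2^{-2K}=4\gamma$. Apply (5) to the accepting tuples of each edge, and average over the edges. We get
$$\Pr[\,x\text{ is marked and }h(x)=1\,]\ge2\gamma-\gamma=\gamma .$$
At least a $1/Q$ fraction of all addresses are edges. By (3), the original boxes therefore miss at least
$$\gamma N/Q-cN/Q^2\ge N/Q^2$$
marked points. Each of these points carries $Q^2$ positive facts, so there are at least $N$ false negatives. ∎

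## 4 The Approximation of Error Minimization with Extra Rules

For each template, choose a *core*: a largest possible set of scores that together carry at most three thresholds. Let $\kappa$ be the number of scores outside the core. A direct count gives
$$\kappa=\begin{cases}0&\text{if }t\le3,\\ \lfloor t/2\rfloor-1&\text{if }t\ge4\text{ and }t_1\le4,\\ t_1+t_2-3&\text{if }t_1\ge5.\end{cases} \tag{6}$$
For a set of templates, let $\kappa$ be the largest of these values.

**Theorem 2.** *Fix a finite set of templates, and assume (A1) and (A2). There is a deterministic algorithm that takes a data example and integers $k,L\ge1$ and $e^+,e^-\ge0$, runs in time polynomial in the input size and $L$, and has the following property. If some set of at most $k$ rules has at most $e^+$ false positives and at most $e^-$ false negatives, then the algorithm returns*
$$O\big(L^{2\kappa}k^{1+\kappa/L}\big)$$
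*rules with $O(L^\kappa e^+)$ false positives and at most $2e^-$ false negatives. The hidden constants depend only on the templates.*

We twice use the following observation. Given finitely many weighted real numbers of total weight $w$, and given $\delta>0$, we can choose at most $w/\delta$ *breakpoints* so that each open interval into which they divide the line has weight at most $\delta$. To do so, sweep from left to right, and place a breakpoint whenever the weight seen since the previous one exceeds $\delta$.

The next lemma handles the core. Vectors are compared coordinatewise.

**Lemma 3.** *Let $(p_\rho)$ be a finite family of points in $\mathbb R^3$, with nonnegative weights $x_\rho$ of total $w$. Let $F$ be a finite family of points in $\mathbb R^3$, and let $\omega>0$. Suppose that each $q\in F$ has a probability distribution $\mathcal D_q$ on $\{\rho:p_\rho\ge q\}$ such that $\omega\mathcal D_q(\rho)\le x_\rho$ for all $\rho$. Then we can find in polynomial time a set $\Gamma$ of $O(w/\omega)$ points with the following properties.*

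1. *Every $q\in F$ satisfies $q\le y$ for some $y\in\Gamma$.*
2. *Every $y\in\Gamma$ satisfies $\mathcal D_q[p_\rho\ge y]\ge1/12$ for some $q\in F$.*

*Proof.* Fix $q\in F$. In each coordinate, choose breakpoints for the distribution of $p_\rho$ under $\mathcal D_q$ with $\delta=1/36$, and add the largest value in the support as a further breakpoint. This gives a grid of at most $37^3$ points. Let $\Gamma(q)$ consist of the grid points $y$ with $\mathcal D_q[p_\rho\ge y]\ge1/12$.

Suppose that a point $q'$ satisfies $\mathcal D_q[p_\rho\ge q']\ge1/6$. Rounding $q'$ up to the grid loses probability at most $3/36$. Hence $q'$ lies below a point of $\Gamma(q)$. In particular, $q$ itself does.

Process $F$ in nonincreasing order of the third coordinate, starting with $\Gamma=\emptyset$. Whenever the current point $q$ lies below no point of $\Gamma$, call it a *pivot* and add $\Gamma(q)$ to $\Gamma$. Both properties hold at the end, so it remains to bound the number of pivots. Let these be $q_1,\dots,q_s$, in order. By construction,
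$$\mathcal D_{q_i}[p_\rho\ge q_j]<1/6\qquad\text{for all }i<j. \tag{7}$$

Write $\vee$ for the coordinatewise maximum. For each minimal element of $\{q_i\vee q_j:j>i\}$, choose one index $j$ that attains it, and let $N_i$ be the set of chosen indices. We claim that $\sum_i|N_i|\le3s$.

Let $j\in N_i$. By (7), $q_j\not\le q_i$. So $q_j$ exceeds $q_i$ in the first coordinate only, in the second only, or in both. For a fixed $i$, the points $q_i\vee q_j$ of the first kind form a chain, so at most one of them is minimal. The same holds for the second kind. Finally, each $j$ is of the third kind for at most one $i$. Indeed, if it were of the third kind for both $i$ and $i'$, where $i<i'$, then $q_i\vee q_{i'}$ would have the same third coordinate as $q_i\vee q_j$ and smaller first and second coordinates. This contradicts minimality and proves the claim.

If $p_\rho$ lies above $q_i$ and above some later pivot, then it lies above $q_j$ for some $j\in N_i$. By (7), with $\mathcal D_{q_i}$-probability at least $1-|N_i|/6$, the point $q_i$ is the last pivot below $p_\rho$. For different $i$, these events are disjoint sets of indices $\rho$. Therefore
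$$w\ge\omega\sum_i(1-|N_i|/6)\ge\omega s/2 .\qquad∎$$

### Proof of Theorem 2

**The linear program.** We use nonnegative variables $x_\rho$ for the candidates $\rho$, variables $y_{f'}$ for the derivable negative facts $f'$, and variables $z_{f,\rho}$ for the positive facts $f$. We set $z_{f,\rho}=0$ unless $\rho$ derives $f$. The constraints are
$$\sum_\rho x_\rho\le k,\qquad z_{f,\rho}\le x_\rho,\qquad\sum_\rho z_{f,\rho}\le1,$$
$$\sum_f\Big(1-\sum_\rho z_{f,\rho}\Big)\le e^-,\qquad\sum_{f'}y_{f'}\le e^+,$$
$$y_{f'}\ge\sum_{\rho\text{ derives }f'}z_{f,\rho}\qquad\text{for all }f\text{ and }f'. \tag{8}$$
The promised set of rules gives a 0/1 solution, in which each derived positive fact is assigned to a single rule that derives it. So we can compute a feasible solution in polynomial time.

Call $f$ *heavy* if $\sum_\rho z_{f,\rho}\ge1/2$. At most $2e^-$ positive facts are not heavy, and we shall derive all heavy ones. Let $g$ be the number of templates. Assign each heavy fact $f$ to a template whose rules have total $z_f$-weight at least $1/(2g)$. From now on, we treat one template and the facts assigned to it.

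**Reducing to $O(k)$ values.** Consider a score outside the core. Each rule $\rho$ restricts it to a closed interval or half-line $I_\rho$. Give each endpoint of $I_\rho$ the weight $x_\rho$, and choose breakpoints with $\delta=1/(4g(\kappa+1))$. The breakpoints and the open intervals between them partition the line into $O(k)$ *pieces*.

Suppose that $\rho$ derives $f$, but $I_\rho$ does not contain the entire piece in which the score of $f$ lies. Then that piece is an open interval and contains an endpoint of $I_\rho$. Since $z_{f,\rho}\le x_\rho$, such rules have total $z_f$-weight at most $\delta$. Disregard them, for every score outside the core. Each fact retains rules of total $z_f$-weight at least $1/(4g)$.

**Reducing to the core.** For each score outside the core, build a tree of depth $L$ and degree $b=O(k^{1/L})$ whose leaves are the pieces, in order. Identify each node with the union of its pieces. A node is *maximal for $\rho$* if it is contained in $I_\rho$ and has no parent contained in $I_\rho$. At each level, at most two nodes meet $I_\rho$ without being contained in it. So at most $2bL$ nodes of each tree are maximal for $\rho$.

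A *slab* $\tau$ is a choice of one node in each tree. If there are no trees, there is a single slab. Let $P_\tau$ be the set of rules for which all nodes of $\tau$ are maximal, and let $w_\tau=\sum_{\rho\in P_\tau}x_\rho$. Then
$$\sum_\tau w_\tau\le(2bL)^\kappa k. \tag{9}$$

The scores of a fact $f$ lie in at most $(L+1)^\kappa$ slabs, and each rule retained by $f$ belongs to $P_\tau$ for one of these slabs. Hence we can assign $f$ to a slab $\tau$ that contains its scores and satisfies
$$\sum_{\rho\in P_\tau}z_{f,\rho}\ \ge\ \omega:=\frac1{4g(L+1)^\kappa}.$$

**Rounding within a slab.** By negating scores where needed, write the core comparisons in the form $q(f)\le p_\rho$. Here $q(f)$ and $p_\rho$ are vectors in $\mathbb R^3$, padded with zeros if the core has fewer than three thresholds.

Consider a slab $\tau$ to which some fact is assigned. Apply Lemma 3 to $P_\tau$ and the facts assigned to $\tau$, taking as the distribution of $f$ the normalization of $z_f$ on $P_\tau$. For each point $y\in\Gamma$, output one rule. Its core thresholds are given by $y$, and its other thresholds are the tightest ones that admit all facts assigned to $\tau$. By (A2), this rule is a candidate.

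By the first property in Lemma 3, the output rules derive all heavy facts. By (9), their number is
$$O\big((2bL)^\kappa k/\omega\big)=O\big(L^{2\kappa}k^{1+\kappa/L}\big).$$

Finally, suppose that the rule output for $\tau$ and $y$ derives a negative fact $f'$. Every rule $\rho\in P_\tau$ with $p_\rho\ge y$ has thresholds that are at least as permissive, so it also derives $f'$. By the second property in Lemma 3, these rules have total $z_f$-weight at least $\omega/12$ for some $f$. Constraint (8) then gives $y_{f'}\ge\omega/12$. Over all slabs and templates together, there are therefore at most $12e^+/\omega=O(L^\kappa e^+)$ false positives. ∎

## 5 Bi-Objective Minimization

We now combine the two theorems. Both corollaries hold for the FP+FN version and for the FP version.

**Corollary 1.** *Fix a finite set of templates, assume (A1) and (A2), and let $\kappa$ be given by (6). An $(\alpha,\beta)$-approximate Pareto front can be computed in polynomial time with each of the following guarantees.*

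1. *$\alpha=O(1)$ and $\beta=O(1)$, if every template has at most three thresholds.*
2. *$\alpha=O(\varepsilon^{-\kappa})$ and $\beta=O(\varepsilon^{-2\kappa}k^\varepsilon)$, for every fixed $0<\varepsilon\le1$.*
3. *$\alpha=O(\log^\kappa(2k))$ and $\beta=O(\log^{2\kappa}(2k))$.*

*Proof.* Run the algorithm of Theorem 2 for all $k,e^+,e^-\le n$ for which the linear program is feasible. In the FP version, use only $e^-=0$. Take $L=1$, $L=\max(1,\lceil\kappa/\varepsilon\rceil)$, and $L=\lceil\log_2(2k)\rceil$, respectively. Also list the empty set if it is feasible. ∎

**Corollary 2.** *Assume P ≠ NP, and fix a free template with $t$ thresholds, under (A1) and (A2).*

1. *The Pareto front can be approximated in polynomial time with constant $\alpha$ and $\beta$ if and only if $t\le3$. For $t\ge4$, a constant $\alpha$ is impossible even with $\beta=k^{o(1)}$.*
2. *If $t\ge4$ and $t_1\le4$, then the best error ratio attainable in polynomial time with $\beta=O_\varepsilon(k^\varepsilon)$ is $\Theta(\varepsilon^{1-\lfloor t/2\rfloor})$ as $\varepsilon\to0$.*

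*Proof.* The upper bounds are in Corollary 1. For the lower bounds, let $t\ge4$ and $d=\lfloor t/2\rfloor$. An approximate front with $\alpha\le c_d\varepsilon^{1-d}$ and $\beta\le Ck^\varepsilon$ would distinguish the two cases of Theorem 1, since $k\le n$. This gives the second statement. The first follows because $c_d\varepsilon^{1-d}$ exceeds any constant when $\varepsilon$ is small enough. ∎

Unions of boxes in $\mathbb R^d$, with repeated points allowed, correspond to $t_1=0$ and $t_2=d$. For them, the optimal ratio is $\Theta(\varepsilon^{1-d})$.

Dropping either of our two assumptions brings back the hard problems of general rule selection.

**Proposition 1.** *Without (A1), error minimization for a single two-sided score contains error minimization for arbitrary candidate rules. Without (A2), the FP version with four one-sided scores contains the Min-Rep problem (Kortsarz 2001).*

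*Proof.* For the first statement, let $S_1,\dots,S_m$ be the sets of facts derived by arbitrary candidates. Store $\mathit{Cand}(x,j)$ whenever $x\in S_j$, and use $j$ as the score. The sets of facts derivable by sets of threshold rules are exactly the unions of the sets $S_j$.

In Min-Rep, each side of a bipartite graph is divided into groups. We must choose one edge between every two adjacent groups while minimizing the number of vertices touched. Number the vertices so that each group is an interval, and write the four comparisons as $q(f)\le p_\rho$. Allow only the rules with $p_\rho=(a,-a,b,-b)$, where $ab$ is an edge.

Create a negative fact at $(a,-a,-\infty,-\infty)$ for each left vertex $a$, and one at $(-\infty,-\infty,b,-b)$ for each right vertex $b$. Here $-\infty$ stands for a sufficiently small number. For every two adjacent groups $[a_1,a_2]$ and $[b_1,b_2]$, create a positive fact at $(a_1,-a_2,b_1,-b_2)$. The rule of an edge derives precisely the positive fact of its two groups and the negative facts of its two endpoints. ∎

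## 6 Concluding Remarks

When thresholds may be chosen freely and facts determine their scores, the Pareto front of rule selection can be approximated with guarantees that do not depend on the amount of data. Unless P = NP, three thresholds per rule is the limit for constant factors in both objectives. Beyond that limit, and for templates with at most four one-sided scores, we have determined the optimal error ratio at size $k^{1+\varepsilon}$ up to a constant factor.

Two questions remain. The first is the correct exponent for five or more one-sided scores. With exactly five and no other scores, the ratio lies between $\Omega(1/\varepsilon)$ and $O(1/\varepsilon^2)$. The second is the correct ratio at size $k\cdot\mathrm{polylog}\,k$, where our reduction excludes constants but does not match the polylogarithmic upper bound.
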